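\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\def\H{\mathcal{H}}
\def\D{\mathcal{D}}
\def\E{\mathbb{E}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}\hspace{1pt}}
\newcommand{\rank}{\mathrm{rank}\hspace{1pt}}
\newcommand{\Cea}{C_{\mathrm{ea}}}
\newcommand{\Cp}{C_{\mathrm{p}}}
\newcommand{\bCp}{\bar{C}_{\mathrm{p}}}

\newtheorem{property}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcounter{remark}
\newenvironment{remark}{\par\medskip\refstepcounter{remark}\textbf{Remark \theremark.} }{\par\medskip}

\begin{document}

\title{Tight operator-norm bounds for the coherent information, for the private information and for two-way capacities of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov's continuity bound for the Holevo capacity requires two channels to be close only in the operator norm, that is, on inputs not entangled with a reference system. We ask how far apart the quantum and private capacities of such channels can be.

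For finite-dimensional channels with input dimension $d$ at operator-norm distance at most $2\varepsilon$ we find the largest possible difference, to leading order as $d\to\infty$ with $\varepsilon>0$ fixed. It is $\frac12(1+\varepsilon)\log d$ for the two-way assisted quantum and secret key capacities ($\varepsilon\leq1$), and $(\frac12+\varepsilon)\log d$ for the maximal one-use coherent and private information ($\varepsilon\leq\frac12$). Thus an arbitrarily small perturbation can move each of these quantities by one half of its range, and asymptotically by no more. For the regularized unassisted quantum and private capacities we show that the coefficient lies between $\frac12+\varepsilon$ and $\frac34+\frac{\varepsilon}{2}$.

The bound for two-way capacities rests on a new lower bound for distillable entanglement: up to $O(\sqrt{\log d\,\log\log d})$, it is at least the Holevo quantity produced by a uniformly random rank-one measurement of a $d$-dimensional subsystem.
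\end{abstract}

\tableofcontents

\section{Introduction}

Two distances between channels appear in Shirokov's continuity bounds for capacities \cite{Sh}. For the Holevo capacity of channels with $d_B$-dimensional output he proved that
$$
|C_{\chi}(\Phi)-C_{\chi}(\Psi)|\leq\varepsilon\log d_B+g(\varepsilon),\qquad \varepsilon=\textstyle\frac12\|\Phi-\Psi\|,
$$
where $\|\cdot\|$ is the operator norm induced by the trace norm and $g(\varepsilon)=(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$. His bounds for the quantum and entanglement-assisted capacities use the diamond norm instead. So do the earlier bounds of Leung and Smith \cite{LS} and the later refinements in \cite{BLT,B+}.

The operator norm is the relevant distance when a channel has been tested without an entangled reference system. It is therefore natural to ask what it tells us about the ability of a channel to carry quantum or private information.

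The inequality $\|\cdot\|_{\diamond}\leq d_A\|\cdot\|$ gives an answer only at distances below $1/d_A$, where $d_A$ is the input dimension. Near the identity channel the two norms can be compared independently of the dimension \cite{KW}. In general they cannot, as the approximate randomizing maps of \cite{HLSW,Aub} show (see \cite{LW} for an extension to arbitrary channels). These maps already rule out a Fannes type bound for the entanglement-assisted capacity $\Cea$ in the operator norm. We determine how large the variations really are.

For a characteristic $C_*$ of a channel put
$$
v(C_*,\varepsilon,d)=\sup\left\{|C_*(\Phi)-C_*(\Psi)|\;:\;d_A\leq d,\ \textstyle\frac12\|\Phi-\Psi\|\leq\varepsilon\right\},
$$
the output dimension being finite but arbitrary. Let $\bar Q$ and $\bCp$ be the maximal coherent and private information of one use of a channel. Let $Q_2$ and $K_2$ be the quantum and secret key capacities assisted by two-way classical communication. Our main result is
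\begin{align}
\lim_{d\to\infty}\frac{v(C_*,\varepsilon,d)}{\log d}&=\frac12+\varepsilon, && C_*=\bar Q,\ \bCp,\quad 0<\varepsilon\leq\textstyle\frac12,\label{main-1}\\
\lim_{d\to\infty}\frac{v(C_*,\varepsilon,d)}{\log d}&=\frac{1+\varepsilon}{2}, && C_*=Q_2,\ K_2,\ \textstyle\frac12\Cea,\quad 0<\varepsilon\leq1.\label{main-2}
\end{align}
All five quantities range over $[0,\log d]$, so in each case a small perturbation can reach one half of the range. The upper bounds are explicit and hold in every dimension (Propositions \ref{one-use} and \ref{two-way}). They do not vanish as $\varepsilon\to0$, and are meant for the regime $\varepsilon\gg1/d$. The case of $\Cea$ follows easily from known facts and is included for comparison.

For the regularized quantum and private capacities $Q$ and $\Cp$ we do not find the exact coefficient. We show that for $0<\varepsilon\leq\frac12$ all limit points of the corresponding ratio lie in $[\frac12+\varepsilon,\frac34+\frac{\varepsilon}{2}]$ (Corollary \ref{reg}).

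The proofs compare these characteristics with one Holevo quantity, denoted $\kappa$: that of the Scrooge ensemble of Jozsa, Robb and Wootters \cite{JRW} at the output of the channel. Being a Holevo quantity, $\kappa$ is stable in the operator norm. We prove two further facts about it. First, it limits the information available to the environment (Proposition \ref{excl}). Second, it is an achievable rate of two-way entanglement distillation up to $o(\log d)$ (Proposition \ref{dist}). Since $\kappa$ is never less than the coherent information, the second fact improves the hashing bound \cite{DW} to leading order in $\log d$.

Section 3 contains these results, Section 4 the examples, and Section 5 the bounds for capacities. The sources of the techniques are indicated where they are used.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional and logarithms are natural unless a base is shown. We refer to \cite{Wilde} for standard facts. The entropy is extended homogeneously to positive operators:
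$$
H(X)=-\Tr X\log X+\Tr X\log\Tr X.
$$
It satisfies
\begin{equation}\label{aa}
H(X)+H(Y)\leq H(X+Y)\leq H(X)+H(Y)+\Tr(X+Y)\log2.
\end{equation}
We write $H(X\|Y)=\Tr X(\log X-\log Y)$ for the relative entropy and $h_2$ for the binary entropy. Note that $h_2\leq g$ on $[0,1]$.

An \emph{ensemble} is a probability measure $\mu$ on the set of states. Its \emph{Holevo quantity} is
$$
\chi(\mu)=H(\bar\rho)-\int H(\alpha)\mu(d\alpha)=\min_{\vartheta}\int H(\alpha\|\vartheta)\mu(d\alpha).
$$
Here $\bar\rho$ is the average state, and the minimum over states $\vartheta$ is attained at $\bar\rho$. The image of $\mu$ under a channel $\Phi$ is denoted $\Phi(\mu)$.

A channel $\Phi:A\to B$ and its complementary channel have the form $\Phi(\rho)=\Tr_EV\rho V^*$ and $\widehat\Phi(\rho)=\Tr_BV\rho V^*$ for an isometry $V$. The \emph{operator norm} of a map $\Delta$ is $\|\Delta\|=\sup_{\|X\|_1=1}\|\Delta(X)\|_1$. Every channel has norm $1$. Splitting $X$ into Hermitian and anti-Hermitian parts gives
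\begin{equation}\label{pure}
\|\Delta\|\leq2\max_{\|\psi\|=1}\|\Delta(|\psi\rangle\langle\psi|)\|_1.
\end{equation}

The \emph{coherent information} of a channel is $I_c(\Phi,\rho)=H(\Phi(\rho))-H(\widehat\Phi(\rho))$. For a positive operator $\omega$ on $\H_R\otimes\H_B$ we put $I_c(\omega)=H(\omega_B)-H(\omega)$. The \emph{private information} of a finite ensemble $\mu=\{p_x,\rho_x\}$ with average state $\rho$ is
\begin{equation}\label{priv}
\pi(\Phi,\mu)=\chi(\Phi(\mu))-\chi(\widehat\Phi(\mu))=I_c(\Phi,\rho)-\sum_xp_xI_c(\Phi,\rho_x).
\end{equation}
We set
$$
\bar Q(\Phi)=\max_{\rho}I_c(\Phi,\rho),\qquad\bCp(\Phi)=\sup_{\mu}\pi(\Phi,\mu).
$$
The capacities $Q$ and $\Cp$ are the regularizations of these quantities, and $\Cea(\Phi)=\max_{\rho}[H(\rho)+I_c(\Phi,\rho)]$. We have
$$
0\leq\bar Q\leq\bCp\leq\Cp\leq K_2,\qquad \bar Q\leq Q\leq\Cp,\qquad Q\leq Q_2\leq K_2.
$$

We will use the following four results.\smallskip

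\emph{Semicontinuity of the relative entropy} \cite[Theorem 1 and Remark 2]{BLT}. If $\alpha,\beta,\vartheta$ are states, $\alpha\leq m\vartheta$ and $\frac12\|\alpha-\beta\|_1\leq\varepsilon\leq1$, then
\begin{equation}\label{blt}
H(\alpha\|\vartheta)\leq H(\beta\|\vartheta)+\varepsilon\log m+h_2(\varepsilon).
\end{equation}

\emph{The uncertainty relation} \cite{BCCRR}. Let $\omega$ be a state on $\mathbb{C}^n\otimes\H_B$, and let $J$ and $J'$ be the outcomes of measuring $\mathbb{C}^n$ in the standard and in the Fourier basis. Then
\begin{equation}\label{ur}
I_c(\omega)\geq\log n-H(J|B)-H(J'|B).
\end{equation}

\emph{The hashing inequality} \cite{DW}. The two-way distillable entanglement satisfies $E_D(\omega)\geq I_c(\omega)$. We extend $E_D$ homogeneously to positive operators. If an LOCC instrument with finitely many announced outcomes turns $\omega$ into unnormalized states $\theta_y$, then $E_D(\omega)\geq\sum_yE_D(\theta_y)$ by the law of large numbers. Also, $Q_2(\Phi)\geq E_D(\id_R\otimes\Phi(\hat\rho))$ for every input state $\hat\rho$ on $\H_R\otimes\H_A$.\smallskip

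\emph{The squashed entanglement bound} \cite{TGW}. The capacity $K_2(\Phi)$ is at most the largest squashed entanglement of a state $\id_R\otimes\Phi(\hat\rho)$ with pure $\hat\rho$. Squashed entanglement vanishes on separable states and is at most half of the mutual information. Hence $K_2=0$ for entanglement-breaking channels, and for every channel
\begin{equation}\label{sq}
2K_2(\Phi)\leq\Cea(\Phi)\leq\log d_A+\bar Q(\Phi).
\end{equation}

\section{The output Holevo quantity of the Scrooge ensemble}

\subsection{Definition and continuity bound}

Let $\omega=\sum_{k,l}|k\rangle\langle l|\otimes\omega_{kl}$ be a positive operator on $\H_R\otimes\H_B$. Let $\zeta=(\zeta_k)$ be a vector of independent standard complex Gaussian variables, so that $\E\zeta_k\bar\zeta_l=\delta_{kl}$ and
\begin{equation}\label{wick}
\E\,\zeta_k\bar\zeta_l\zeta_m\bar\zeta_n=\delta_{kl}\delta_{mn}+\delta_{kn}\delta_{ml}.
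\end{equation}
Define
$$
\omega[\zeta]=\sum_{k,l}\zeta_k\bar\zeta_l\,\omega_{kl},\qquad\kappa(\omega)=H(\omega_B)-\E H(\omega[\zeta]).
$$
For a state $\omega$ this is the Holevo quantity of the ensemble induced on $B$ by the unitarily invariant rank-one measurement of $R$. The function $\kappa$ is homogeneous of degree one and is unchanged by isometric embeddings of $\H_R$.

For a channel $\Phi$ and a state $\rho=\sum_k|v_k\rangle\langle v_k|$ put
$$
\kappa(\Phi,\rho)=\kappa(\id_R\otimes\Phi(\hat\rho)),
$$
where $\hat\rho$ is the purification given by the vector $\sum_k|k\rangle\otimes v_k$. The vector $\xi=\sum_k\zeta_kv_k$ is Gaussian with covariance $\rho$. The \emph{Scrooge ensemble} $\mu_\rho$ \cite{JRW} is the distribution of $|\xi\rangle\langle\xi|/\|\xi\|^2$ reweighted by $\|\xi\|^2$. It has average state $\rho$, and
$$
\kappa(\Phi,\rho)=H(\Phi(\rho))-\E H(\Phi(|\xi\rangle\langle\xi|))=\chi(\Phi(\mu_\rho)).
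$$
The Holevo quantity is monotone under channels, and $\Phi$ and $\widehat\Phi$ have the same output entropy on pure states. Therefore
\begin{equation}\label{basic}
0\leq\kappa(\Phi,\rho)\leq H(\rho),\qquad I_c(\Phi,\rho)=\kappa(\Phi,\rho)-\kappa(\widehat\Phi,\rho).
\end{equation}
Every bipartite state is obtained from its purification by a partial trace, so we also have $\kappa(\omega)\leq H(\omega_R)$.

We need a version of the bound for the Holevo quantity in \cite{Sh} that depends only on the input.

\begin{lemma}\label{cont}
Let $\frac12\|\Phi-\Psi\|\leq\varepsilon$, where $0<\varepsilon\leq1$. If $\mu$ is an ensemble of states supported by an $r$-dimensional subspace of $\H_A$, then
$$
|\chi(\Phi(\mu))-\chi(\Psi(\mu))|\leq\varepsilon\int\log(r\|\alpha\|)\,\mu(d\alpha)+2g(\varepsilon).
$$
In particular, for every state $\rho$,
\begin{equation}\label{k-cont}
|\kappa(\Phi,\rho)-\kappa(\Psi,\rho)|\leq\varepsilon\log\rank\rho+2g(\varepsilon).
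\end{equation}
\end{lemma}

\emph{Proof.} Let $\Pi$ be the projector onto the subspace and put
$$
\vartheta=\frac{\Psi(\bar\rho)+\varepsilon\Phi(\Pi/r)}{1+\varepsilon}.
$$
Since $\alpha\leq\|\alpha\|\Pi$, we have $\Phi(\alpha)\leq r\|\alpha\|(1+\varepsilon^{-1})\vartheta$. Since $\vartheta\geq\Psi(\bar\rho)/(1+\varepsilon)$, we have
$$
H(\Psi(\alpha)\|\vartheta)\leq H(\Psi(\alpha)\|\Psi(\bar\rho))+\log(1+\varepsilon).
$$
So (\ref{blt}) gives
$$
H(\Phi(\alpha)\|\vartheta)\leq H(\Psi(\alpha)\|\Psi(\bar\rho))+\varepsilon\log(r\|\alpha\|)+g(\varepsilon)+h_2(\varepsilon).
$$
Integrate over $\mu$, and then exchange the roles of $\Phi$ and $\Psi$. $\square$

\subsection{An information exclusion inequality}

Let $b_i$ and $e_j$ be the nonzero eigenvalues of $\sigma=\Phi(\rho)$ and $\hat\sigma=\widehat\Phi(\rho)$, with orthonormal eigenvectors $|i\rangle$ and $|j\rangle$. The numbers $w_{ij}=\langle ij|V\rho V^*|ij\rangle$ form a probability distribution with marginals $(b_i)$ and $(e_j)$. Put
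$$
N(\Phi,\rho)=\sum_{i,j}w_{ij}\log\frac{b_i+e_j}{2b_i}.
$$

\begin{lemma}\label{N}
For every channel $\Phi$ and state $\rho$,
$$
N(\Phi,\rho)\leq\kappa(\Phi,\rho)\leq N(\Phi,\rho)+1.
$$
\end{lemma}

The upper estimate starts with a second-moment argument of the kind used for relative entropy decoupling in \cite{BCY}.\smallskip

\emph{Proof.} Restrict $\H_B$ and $\H_E$ to the supports of $\sigma$ and $\hat\sigma$.

\emph{Lower estimate.} Let $K=\frac12(\sigma\otimes I+I\otimes\hat\sigma)$. Take a unit vector with Schmidt decomposition $\psi=\sum_m\sqrt{\lambda_m}\,\varphi_m\otimes\varphi'_m$, and complete both Schmidt families to bases. Average $K$ over all unitaries $U\otimes U'$ that are diagonal in these bases and fix $\psi$. The average is diagonal in the product basis, and its eigenvalue at $\varphi_m\otimes\varphi'_m$ is
$$
q_m=\textstyle\frac12\left(\langle\varphi_m|\sigma|\varphi_m\rangle+\langle\varphi'_m|\hat\sigma|\varphi'_m\rangle\right).
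$$
Since $\sum_mq_m\leq1$, operator concavity of the logarithm gives
$$
-\langle\psi|\log K|\psi\rangle\geq-\sum_m\lambda_m\log q_m\geq H(\Tr_E|\psi\rangle\langle\psi|).
$$
By homogeneity this inequality applies to the vector $V\xi$. Taking expectations, we obtain
$$
\kappa(\Phi,\rho)\geq H(\sigma)+\Tr V\rho V^*\log K=N(\Phi,\rho).
$$

\emph{Upper estimate.} Let $A_k$ be the matrix with entries $\langle ij|V|v_k\rangle$, and let $G=\sum_k\zeta_kA_k$. Then
$$
\Phi(|\xi\rangle\langle\xi|)=GG^*,\qquad\sum_kA_kA_k^*=\sigma,\qquad\tau\doteq\sum_kA_k^*A_k=\mathrm{diag}(e_j).
$$
By Jensen's inequality $\E\|\xi\|^2\log\|\xi\|^2\geq0$. Hence
\begin{equation}\label{res}
\kappa(\Phi,\rho)\leq\E H(GG^*\|\sigma)=\int_0^{\infty}\!\left[\Tr\sigma(\sigma+s)^{-1}-\E\Tr G^*(GG^*+s)^{-1}G\right]ds.
\end{equation}
The exchange of integrations is justified by the identity $\int_0^\infty|\frac{x}{1+s}-\frac{x}{x+s}|ds=|x\log x|$.

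For every matrix $Y$ of the same size as $G$,
$$
\Tr G^*(GG^*+s)^{-1}G\geq2\,\mathrm{Re}\,\Tr Y^*G-\Tr Y^*(GG^*+s)Y.
$$
Take $Y=\sum_k\zeta_kL_k$ with deterministic $L_k$, and write $T=\sum_k|k\rangle\otimes A_k$ and $L=\sum_k|k\rangle\otimes L_k$. By (\ref{wick}) the expectation of the right hand side is
$$
2\,\mathrm{Re}\,\Tr L^*T-\Tr L^*(TT^*+I\otimes\sigma+s)L.
$$
Its maximum over $L$ equals
$$
\Tr T^*(TT^*+I\otimes\sigma+s)^{-1}T=\Tr W_s(I+W_s)^{-1},\qquad W_s=\sum_kA_k^*(\sigma+s)^{-1}A_k.
$$
Now $\Tr W_s=\Tr\sigma(\sigma+s)^{-1}$ and $W_s\leq\tau/s$. So the integrand in (\ref{res}) is at most
$$
\Tr W_s\left[I-(I+W_s)^{-1}\right]\leq\Tr W_s\,\tau(\tau+s)^{-1}=\sum_{i,j}\frac{w_{ij}\,e_j}{(b_i+s)(e_j+s)}.
$$
Finally, with $x=e_j/b_i$,
$$
\int_0^\infty\!\frac{e_j\,ds}{(b_i+s)(e_j+s)}=1+\int_0^1\log(t+(1-t)x)\,dt\leq1+\log\frac{1+x}{2}.\quad\square
$$

\begin{remark}
The coherent information is $\sum w_{ij}\log(e_j/b_i)$. By Lemma \ref{N}, $\kappa(\Phi,\rho)$ differs by at most $1$ from the sum of the \emph{positive} terms of this expression. So (\ref{k-cont}) shows that the operator norm controls the positive terms up to an additive constant. The first example in Section 4 shows that it does not control the negative ones.
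\end{remark}

The next inequality is related to the exclusion relation for two conjugate bases in \cite{CW}. It holds for an arbitrary ensemble of mixed states.

\begin{property}\label{excl}
For every channel $\Phi$ and every finite ensemble $\mu=\{p_x,\rho_x\}$ with average state $\rho$,
$$
\chi(\widehat\Phi(\mu))+\kappa(\Phi,\rho)-\sum_xp_x\kappa(\Phi,\rho_x)\leq\chi(\mu)+1.
$$
\end{property}

\emph{Proof.} Let $Y(\rho)$ be the harmonic mean of the commuting operators $\Phi(\rho)\otimes I$ and $I\otimes\widehat\Phi(\rho)$. Its nonzero eigenvalues are $2b_ie_j/(b_i+e_j)$, whence
\begin{equation}\label{harm}
H(V\rho V^*\|Y(\rho))=N(\Phi,\rho)+H(\widehat\Phi(\rho))-H(\rho).
\end{equation}
The harmonic mean of positive operators is jointly concave \cite[Section 4.1]{Bh}. The relative entropy is jointly convex and is nonincreasing in its second argument. Hence (\ref{harm}) is a convex function of $\rho$, which means that
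$$
\chi(\widehat\Phi(\mu))+N(\Phi,\rho)-\sum_xp_xN(\Phi,\rho_x)\leq\chi(\mu).
$$
It remains to apply Lemma \ref{N}. $\square$

\subsection{A lower bound for the distillable entanglement}

Put
\begin{equation}\label{r-def}
c(d)=4+\log(1+\log d),\qquad r(d)=2\sqrt{c(d)\log d}+c(d)+3.
\end{equation}
Thus $r(d)=O(\sqrt{\log d\,\log\log d})$.

\begin{property}\label{dist}
If $\omega$ is a state on $\H_R\otimes\H_B$ and $\dim\H_R\leq d$, then
$$
E_D(\omega)\geq\kappa(\omega)-r(d).
$$
\end{property}

In the protocol, Alice (who holds $R$) repeatedly compresses her system at random. After each compression Bob performs a binary test on $B$. If the test succeeds, they stop and apply hashing to what is left.

Several ingredients are borrowed. Analysing a Gaussian code in two conjugate bases is the method of Hayden, Shor and Winter \cite{HSW}. Measurements built from the derivative of the logarithm were introduced by Beigi and Tomamichel \cite{BT}. Random hashing followed by a test is used in \cite{ASY} for states of given fidelity with a maximally entangled state. Revealing information step by step until the receiver can decode is used for classical key agreement in \cite{HTW}.

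The additional point here is that $\kappa$ serves as a potential for the whole process. For this reason we never have to show that a failed test leaves the state nearly unchanged. One round is described by the following lemma.

\begin{lemma}\label{round}
Let $\omega$ be a state on $\mathbb{C}^D\otimes\H_B$ and $1\leq n\leq D$. There is an LOCC instrument with finitely many announced outcomes $(y,0)$ and $(y,1)$ whose unnormalized output states $\theta_{y,0}$, $\theta_{y,1}$ on $\mathbb{C}^n\otimes\H_B$ satisfy
\begin{equation}\label{step}
\sum_yI_c(\theta_{y,1})+\sum_y\kappa(\theta_{y,0})\geq\kappa(\omega)-p\log\frac{8D}{n}-c(n),\qquad p=\sum_y\Tr\theta_{y,1}.
\end{equation}
\end{lemma}

\emph{Proof.} We may assume that $\sigma=\omega_B$ is invertible. For $W>0$ let
$$
\D_W(X)=\int_0^\infty(W+s)^{-1}X(W+s)^{-1}ds
$$
be the derivative of the logarithm at $W$. This is a positive map and $\D_W(W)=I$. Put $\gamma=1+\log n$.\smallskip

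\emph{Step 1: the instrument.} Let $M$ be an $n\times D$ matrix of independent centered complex Gaussian entries of variance $1/n$. Since $\E M^*M=I$, these matrices are the Kraus operators of an instrument with a continuous outcome. (It is made finite in Step 4.) Alice applies it and announces $M$. The unnormalized state becomes
$$
\theta_M=(M\otimes I)\,\omega\,(M\otimes I)^*.
$$
Its diagonal blocks $X_1,\dots,X_n$ are independent, and each is distributed as $\omega[\zeta]/n$. Let
$$
S=\sum_iX_i=[\theta_M]_B,\qquad W=S+\gamma\sigma,\qquad\Lambda_1=\D_W(S),\qquad\Lambda_0=\D_W(\gamma\sigma).
$$
Then $\Lambda_0+\Lambda_1=I$. Bob performs this measurement and announces the result. This produces the states
$$
\theta_{M,u}=(I\otimes\Lambda_u^{1/2})\,\theta_M\,(I\otimes\Lambda_u^{1/2}),\qquad u=0,1.
$$
Write $p=\E\Tr\theta_{M,1}=\E\Tr S\D_W(S)$.\smallskip

\emph{Step 2: the outcome $u=1$.} Suppose that $\mathbb{C}^n$ is measured in the standard basis in the state $\theta_{M,1}$. Bob can guess the result with the POVM $\{\Lambda_1^{-1/2}\D_W(X_j)\Lambda_1^{-1/2}\}_j$ on the support of $\Lambda_1$. The unnormalized probability of error is
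$$
e(M)=\sum_i\Tr X_i\D_W(S-X_i).
$$
Operator concavity of the logarithm gives
$$
\D_W(S-X_i)\leq\log W-\log(X_i+\gamma\sigma).
$$
The operator $S-X_i$ is independent of $X_i$ and has mean at most $\sigma$. By operator concavity and monotonicity,
$$
\E[\log W\,|\,X_i]\leq\log(X_i+(\gamma+1)\sigma)\leq\log(X_i+\gamma\sigma)+\log(1+\gamma^{-1})I.
$$
Hence $\E e(M)\leq1/\gamma$.

Replacing $M$ by $UM$, with $U$ unitary, changes neither $S$ nor the distribution of $M$. So the same bound holds for the mean error of guessing the result of a measurement in the Fourier basis. Apply (\ref{ur}) and Fano's inequality to the normalized state, multiply by $\Tr\theta_{M,1}$ and take the expectation. This gives
\begin{equation}\label{acc}
\E I_c(\theta_{M,1})\geq p\log n-2p\log2-2\gamma^{-1}\log n\geq p\log\frac n4-2.
\end{equation}

\emph{Step 3: the loss of $\kappa$.} For $z\in\mathbb{C}^n$ we have $\theta_M[z]=\omega[M^{\top}z]$, and $M^{\top}z$ is distributed as $n^{-1/2}\|z\|\zeta$. Let $z$ be a standard Gaussian vector independent of $M$. By homogeneity of $H$ we get $\E H(\theta_M[z])=\E H(\omega[\zeta])$. Therefore
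\begin{equation}\label{chain}
\kappa(\omega)-\E\kappa(\theta_M)=H(\sigma)-\E H(S)\leq\E H(S\|\sigma),
\end{equation}
where we used $\E S=\sigma$ and $\E\,\Tr S\log\Tr S\geq0$.

To estimate the right hand side put $q(t)=\E\Tr S\D_{S+t\sigma}(S)$, so that $q(\gamma)=p$. The expression $\Tr SYSY'$ is nondecreasing in each of the positive operators $Y$ and $Y'$. It follows that $q$ is nonincreasing and that
$$
q(t)\leq\E\int_0^\infty\Tr\!\left[S(t\sigma+s)^{-1}\right]^2ds\leq\E\int_0^\infty\Tr S^2(t\sigma+s)^{-2}ds=\frac1t\,\E\Tr S^2\sigma^{-1}.
$$
By (\ref{wick}), $\E S^2=\sigma^2+n^{-1}[\omega^2]_B$. The standard inequality $\omega\leq D\,I\otimes\sigma$ implies $\Tr\omega^2(I\otimes\sigma^{-1})\leq D$. Thus
$$
q(t)\leq\lambda/t,\qquad\lambda=1+D/n.
$$

The function $f(t)=\Tr S[\log(S+t\sigma)-\log(t\sigma)]$ tends to zero as $t\to\infty$, and $-tf'(t)=\Tr S\D_{S+t\sigma}(S)$. By operator monotonicity, $H(S\|\sigma)\leq f(\gamma)+\Tr S\log\gamma$. Splitting the following integral at $t=\gamma\lambda$, we obtain
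\begin{equation}\label{leak}
\E H(S\|\sigma)\leq\log\gamma+\int_\gamma^\infty q(t)\frac{dt}{t}\leq\log\gamma+p\log\lambda+1.
\end{equation}

It remains to account for Bob's measurement. For $X\geq0$ the operator $\Lambda_u^{1/2}X\Lambda_u^{1/2}$ has the same spectrum as $X^{1/2}\Lambda_uX^{1/2}$, and the latter two operators sum to $X$. Use the right inequality in (\ref{aa}) for $X=S$ and the left one for $X=\theta_M[z]$. This yields
$$
\kappa(\theta_M)\leq\kappa(\theta_{M,0})+\kappa(\theta_{M,1})+\Tr\theta_M\log2.
$$
Moreover, $\kappa(\theta_{M,1})\leq\Tr\theta_{M,1}\log n$. Together with (\ref{chain}) and (\ref{leak}) this gives
$$
\E\kappa(\theta_{M,0})\geq\kappa(\omega)-p\log(n\lambda)-\log(2\gamma)-1.
$$
Add (\ref{acc}), and note that $4\lambda\leq8D/n$ and $\log(2\gamma)+3\leq c(n)$. We obtain (\ref{step}) with expectations in place of sums.\smallskip

\emph{Step 4: finitely many outcomes.} The mean of an integrable random vector in a finite-dimensional space is a convex combination of finitely many of its values. Apply this to
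$$
\left(M^*M,\ \Tr\theta_{M,1},\ I_c(\theta_{M,1}),\ \kappa(\theta_{M,0})\right).
$$
We get matrices $M_y$ and weights $w_y$ with $\sum_yw_yM_y^*M_y=I$. By homogeneity, the instrument with Kraus operators $\sqrt{w_y}M_y$, followed by Bob's measurement for $M_y$, satisfies (\ref{step}). $\square$\medskip

\emph{Proof of Proposition \ref{dist}.} If $d=1$ then $\kappa(\omega)=0$, so let $d\geq2$. Write $c=c(d)$, fix an integer $k\geq1$ and put $m_0=\lceil k^{-1}\log_2d\,\rceil$. We show by induction on $m\leq m_0$ that
\begin{equation}\label{ind}
E_D(\omega)\geq\kappa(\omega)-(k+3)\log2-mc\qquad\textrm{whenever }\dim\H_R=2^{km}.
\end{equation}
The case $m=0$ is trivial. For $m\geq1$ apply Lemma \ref{round} with $D=2^{km}$ and $n=2^{k(m-1)}\leq d$. Use the hashing inequality for the states $\theta_{y,1}$ and the induction hypothesis for the states $\theta_{y,0}$, whose total trace is $1-p$. This gives
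$$
E_D(\omega)\geq\sum_yI_c(\theta_{y,1})+\sum_y\kappa(\theta_{y,0})-(1-p)(k+3)\log2-(m-1)c.
$$
Since $\log(8D/n)=(k+3)\log2$, inequality (\ref{step}) now implies (\ref{ind}).

Embed $\H_R$ into a space of dimension $2^{km_0}$ and choose $k=\lceil\sqrt{c\log d}/\log2\,\rceil$. The loss in (\ref{ind}) is then at most
$$
(k+3)\log2+c+\frac{c\log d}{k\log2}\leq2\sqrt{c\log d}+c+4\log2\leq r(d).\quad\square
$$

\section{Two families of close channels}

For channels $\Theta$ and $\Theta'$ with a common input, $p\Theta\oplus(1-p)\Theta'$ denotes their mixture with outputs placed in orthogonal subspaces. The coherent information of this mixture is the corresponding mixture of coherent informations. If $\Theta$ and $\Theta'$ also have a common output, the triangle inequality gives
\begin{equation}\label{flag}
\textstyle\frac12\left\|[p\,\id\oplus(1-p)\Theta]-[q\,\id\oplus(1-q)\Theta']\right\|\leq|p-q|+\frac12\|\Theta-\Theta'\|.
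\end{equation}

\subsection{Erasure by an approximate randomizing map}

Let $\mathcal{R}(X)=I\,\Tr X/d$ on $\mathbb{C}^d$. By Aubrun's refinement \cite{Aub} of \cite{HLSW}, there is an absolute constant $C\geq1$ with the following property. For all $d$ and $\eta\in(0,1)$ some mixture $\mathcal{N}$ of at most $Cd/\eta^2$ unitary channels satisfies $\|\mathcal{N}(\rho)-I/d\|\leq\eta/d$ for all states $\rho$. Put
$$
\Phi_p=p\,\id\oplus(1-p)\mathcal{N},\qquad\Psi_q=q\,\id\oplus(1-q)\mathcal{R}.
$$
These channels have $d_A=d$ and $d_B=2d$. The environment of $\mathcal{N}$ has dimension at most $Cd/\eta^2$, so $I_c(\mathcal{N},I/d)\geq-\log(C/\eta^2)$. Together with (\ref{pure}) and (\ref{flag}) this gives
\begin{equation}\label{ex1}
\textstyle\frac12\|\Phi_p-\Psi_q\|\leq|p-q|+\eta,\qquad I_c(\Phi_p,I/d)\geq p\log d-\log(C/\eta^2).
\end{equation}
The channel $\Psi_q$ and the erasure channel with erasure probability $1-q$ are obtained from each other by processing the output. Hence \cite{Wilde}
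\begin{equation}\label{eras}
\bar Q(\Psi_q)=Q(\Psi_q)=\bCp(\Psi_q)=\Cp(\Psi_q)=\max\{0,2q-1\}\log d.
\end{equation}

\subsection{Dephasing that can be undone with feedback}

The second example is a variant of the retrocorrectable channels of \cite{BDSS} and of the channel in \cite{LLSS}. The input consists of a register $A_1$ of $a$ qubits and a register $A_2$ of $b=a+t$ qubits, where $a,t\geq1$.

The channel $\mathcal{M}$ applies a uniformly random Clifford unitary $U$ to $A_2$ and measures the first $a$ qubits of $A_2$ in the standard basis. If the result is $z\in\{0,1\}^a$, it applies the Pauli operator $Z^z$ to $A_1$. The output consists of $A_1$ and a classical register containing $U$ (modulo phase).

The channel $\mathcal{M}_0$ discards $A_2$, measures $A_1$ in the standard basis, and outputs the result together with an independent uniformly random $U$. It is entanglement-breaking.

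\begin{lemma}\label{retro}
Let $\Phi'_p=p\,\id\oplus(1-p)\mathcal{M}$ and $\Psi'=0\oplus\mathcal{M}_0$, so that $d_A=2^{2a+t}$. Then $K_2(\Psi')=0$,
$$
\textstyle\frac12\|\Phi'_p-\Psi'\|\leq p+2^{(1-t)/2}\qquad\textit{and}\qquad Q_2(\Phi'_p)\geq\frac{1+p}{2}\log d_A-\frac t2\log2.
$$
\end{lemma}

\emph{Proof.} The first assertion holds because $\Psi'$ is entanglement-breaking.

Let $\psi=\sum_x|x\rangle\otimes\psi_x$ be a unit vector. Given $U$, the output of $\mathcal{M}$ on $A_1$ has matrix entries $\langle\psi_{x'}|U^*Z^{x+x'}U|\psi_x\rangle$, where $Z^{x+x'}$ acts on the first $a$ qubits of $A_2$. The diagonal part of this matrix is the output of $\mathcal{M}_0$.

For $x\neq x'$ the operator $U^*Z^{x+x'}U$ is, up to sign, uniformly distributed over the $4^b-1$ nontrivial Pauli operators. The sum of $|\langle\psi_{x'}|P|\psi_x\rangle|^2$ over all Pauli operators $P$ equals $2^b\|\psi_x\|^2\|\psi_{x'}\|^2$. So the off-diagonal part has mean squared Hilbert--Schmidt norm at most $2^b/(4^b-1)\leq2^{1-b}$. Its mean trace norm is therefore at most $(2^a2^{1-b})^{1/2}=2^{(1-t)/2}$. The second assertion follows from (\ref{pure}) and (\ref{flag}).

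For the last assertion, Alice sends halves of $a+b$ Bell pairs. If the identity channel acts, all the pairs survive. Otherwise Bob announces $U$. Alice applies $\bar U$ to her partner of $A_2$ and measures its first $a$ qubits, which reveals $z$. Applying $Z^z$ to her partner of $A_1$ then restores $a$ Bell pairs. By teleportation,
$$
Q_2(\Phi'_p)\geq p\log d_A+(1-p)a\log2,\qquad\textrm{where}\quad a\log2=\textstyle\frac12(\log d_A-t\log2).\quad\square
$$

\section{Applications}

In this section $\Phi$ and $\Psi$ are channels from $A$ to $B$ with $\frac12\|\Phi-\Psi\|\leq\varepsilon$, where $0<\varepsilon\leq1$. As in \cite{Sh}, tightness refers to large dimension. We call a bound \emph{tight} at a given $\varepsilon$ if the ratio of its two sides tends to $1$ along some sequence of such pairs of channels of growing dimension.

We will use an elementary observation. If $x'\geq0$, $m\geq1$ and $x'\geq m(x-\Delta)$, then
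\begin{equation}\label{elem}
x-x'\leq x-x'/m\leq\Delta.
\end{equation}

\subsection{Tight bounds for the coherent information and for the private information}

\begin{property}\label{one-use}
{\rm A)} Let $d=\min\{d_A,d_B\}$ and
$$
\Delta_1=\textstyle(\frac12+\varepsilon)\log d+2g(\varepsilon)+\frac12.
$$
Then
\begin{equation}\label{Qb}
\bar Q(\Psi)\geq2(\bar Q(\Phi)-\Delta_1)\qquad\textit{and}\qquad|\bar Q(\Phi)-\bar Q(\Psi)|\leq\Delta_1.
\end{equation}

{\rm B)} Let
$$
\Delta_2=\textstyle(\frac12+\varepsilon)\log d_A+\log\log_2(2d_A)+3g(\varepsilon)+1.
$$
Then
\begin{equation}\label{Pb}
\bCp(\Psi)\geq2(\bCp(\Phi)-\Delta_2)\qquad\textit{and}\qquad|\bCp(\Phi)-\bCp(\Psi)|\leq\Delta_2.
\end{equation}

The second bounds in (\ref{Qb}) and (\ref{Pb}) are tight for every $\varepsilon\in(0,\frac12]$.
\end{property}

\emph{Proof.} By (\ref{elem}) and symmetry it suffices to prove the first inequality in each part. For a finite ensemble $\mu=\{p_x,\rho_x\}$ with average state $\rho$ put $\bar H=\sum_xp_xH(\rho_x)$ and
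$$
F(\Phi,\mu)=\chi(\Phi(\mu))+\kappa(\Phi,\rho)-\sum_xp_x\kappa(\Phi,\rho_x).
$$
The first expression in (\ref{priv}) gives $\pi(\Phi,\mu)\leq\chi(\Phi(\mu))$. The second one, together with (\ref{basic}), gives
$$
\pi(\Phi,\mu)\leq\kappa(\Phi,\rho)-\sum_xp_x\kappa(\Phi,\rho_x)+\bar H.
$$
Hence $2\pi(\Phi,\mu)\leq F(\Phi,\mu)+\bar H$. On the other hand, Proposition \ref{excl} for the channel $\Psi$ says that $F(\Psi,\mu)\leq\pi(\Psi,\mu)+H(\rho)-\bar H+1$. Combining the two inequalities, we get
\begin{equation}\label{key}
\pi(\Psi,\mu)\geq2\pi(\Phi,\mu)-H(\rho)-1-\left[F(\Phi,\mu)-F(\Psi,\mu)\right].
\end{equation}
The last bracket involves only output Holevo quantities, so Lemma \ref{cont} applies to it.\smallskip

A) We first check that $\bar Q(\Phi)$ is attained at a state $\rho$ of rank at most $d$. On the set of input states with a fixed output the function $I_c(\Phi,\cdot)$ is convex, so we may take $\rho$ to be an extreme point of such a set. If $\rank\rho>d_B$, then $\Phi(X)=0$ for some nonzero Hermitian $X$ supported by the support of $\rho$. This $X$ is traceless, which contradicts extremality.

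Let $\mu$ be the spectral decomposition of $\rho$ into pure states. Then $\pi(\cdot,\mu)=I_c(\cdot,\rho)$ and $\kappa(\cdot,\rho_x)=0$. By Lemma \ref{cont} the bracket in (\ref{key}) is at most $2\varepsilon\log d+4g(\varepsilon)$. Since $H(\rho)\leq\log d$, we obtain (\ref{Qb}).\smallskip

B) A state with eigenvalues $\lambda_1\geq\lambda_2\geq\dots$ equals $\sum_m(\lambda_m-\lambda_{m+1})\Pi_m$, where $\Pi_m$ projects onto the first $m$ eigenvectors and $\lambda_{d_A+1}=0$. Group together the terms with $2^j\leq m<2^{j+1}$. This represents the state as a mixture of at most $\log_2(2d_A)$ states $\alpha$, each satisfying
\begin{equation}\label{flat}
\|\alpha\|\,\rank\alpha\leq2.
\end{equation}
Given any finite ensemble $\nu$, split each of its states in this way and call the resulting ensemble $\mu=\{p_x,\rho_x\}$. Splitting increases each output Holevo quantity by an amount between $0$ and $\log\log_2(2d_A)$. Hence
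$$
\pi(\Phi,\mu)\geq\pi(\Phi,\nu)-\log\log_2(2d_A).
$$
By Lemma \ref{cont} and (\ref{flat}) the bracket in (\ref{key}) is at most
$$
\varepsilon\sum_xp_x\left[\log(d_A\|\rho_x\|)+\log d_A+\log\rank\rho_x\right]+6g(\varepsilon)\leq2\varepsilon\log d_A+1+6g(\varepsilon).
$$
Taking the supremum over $\nu$ gives (\ref{Pb}).\smallskip

To prove tightness take $0<\eta<\varepsilon\leq\frac12$ and the channels $\Phi_p$, $\Psi_q$ of Section 4.1 with $q=\frac12$ and $p=\frac12+\varepsilon-\eta$. By (\ref{ex1}) and (\ref{eras}) we have $\frac12\|\Phi_p-\Psi_q\|\leq\varepsilon$ and
\begin{equation}\label{gap}
C_*(\Phi_p)-C_*(\Psi_q)\geq\textstyle(\frac12+\varepsilon-\eta)\log d-\log(C/\eta^2),\qquad C_*=\bar Q,\ \bCp,\ Q,\ \Cp.
\end{equation}
Now take $\eta=1/\log d$ and let $d\to\infty$. $\square$\medskip

This proves (\ref{main-1}).

\begin{remark}
Take instead any $q\in[\frac12,1-\varepsilon]$ and $p=q+\varepsilon-\eta$. By (\ref{ex1}) and (\ref{eras}), the first inequalities in (\ref{Qb}) and (\ref{Pb}) are then equalities up to $o(\log d)$. So they describe, to leading order, the whole trade-off between the values at $\Phi$ and at $\Psi$.
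\end{remark}

\subsection{Tight bounds for the two-way and entanglement-assisted capacities}

By (\ref{gap}), a small perturbation can destroy coherent information of size $\frac12\log d$ and leave a channel of zero quantum capacity. The first assertion below shows that two-way communication recovers nearly all of this loss.

\begin{property}\label{two-way}
Let $d=\min\{d_A,d_B\}$ and let $r$ be defined by (\ref{r-def}). Then
\begin{equation}\label{restore}
Q_2(\Psi)\geq\bar Q(\Phi)-\varepsilon\log d-2g(\varepsilon)-r(d).
\end{equation}
Moreover,
\begin{align}
|C_*(\Phi)-C_*(\Psi)|&\leq\textstyle\frac{1+\varepsilon}{2}\log d_A+g(\varepsilon)+\frac12r(d_A),\qquad C_*=Q_2,\ K_2,\label{Q2b}\\
|\Cea(\Phi)-\Cea(\Psi)|&\leq(1+\varepsilon)\log d_A+2g(\varepsilon).\label{EAb}
\end{align}
The bounds (\ref{Q2b}) and (\ref{EAb}) are tight for every $\varepsilon\in(0,1]$.
\end{property}

\emph{Proof.} As in the proof of Proposition \ref{one-use}A, choose $\rho$ of rank at most $d$ with $I_c(\Phi,\rho)=\bar Q(\Phi)$. By (\ref{basic}) and (\ref{k-cont}),
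\begin{equation}\label{kQ}
\kappa(\Psi,\rho)\geq\bar Q(\Phi)-\varepsilon\log d-2g(\varepsilon).
\end{equation}
Purify $\rho$ with a reference system of dimension $\rank\rho$ and apply Proposition \ref{dist} to the state $\id_R\otimes\Psi(\hat\rho)$. This gives (\ref{restore}).

For $C_*=Q_2$ or $K_2$, inequalities (\ref{restore}) and (\ref{sq}) imply
$$
C_*(\Psi)\geq2C_*(\Phi)-(1+\varepsilon)\log d_A-2g(\varepsilon)-r(d_A).
$$
So (\ref{Q2b}) follows from (\ref{elem}) and symmetry.

Since $\Cea(\Psi)\geq C_\chi(\Psi)\geq\kappa(\Psi,\rho)$, the bound (\ref{EAb}) follows from (\ref{kQ}) and (\ref{sq}). This is essentially the known comparison $C_\chi\leq\Cea\leq C_\chi+\log d_A$ \cite{Hol} combined with Lemma \ref{cont}.

For the tightness of (\ref{Q2b}) use Lemma \ref{retro} with $p=\varepsilon-2^{(1-t)/2}$ and $t=\lceil\sqrt a\,\rceil$, and let $a\to\infty$. For (\ref{EAb}) use the channels of Section 4.1 with $q=0$, $p=\varepsilon-\eta$ and $\eta=1/\log d$. Then $\Cea(\Psi_0)=0$, while (\ref{ex1}) gives
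$$
\Cea(\Phi_p)\geq(1+p)\log d-\log(C/\eta^2).\quad\square
$$

This proves (\ref{main-2}). Indeed, $v(C_*,\varepsilon,d)$ is nondecreasing in $d$, and consecutive dimensions $2^{2a+t}$ in the example differ by a bounded factor.

\subsection{The regularized quantum and private capacities}

Closeness in the operator norm does not pass to tensor powers with a constant independent of the dimension. So the telescopic argument of \cite{LS,Sh} cannot be used to regularize Proposition \ref{one-use}. A weaker bound still holds.

\begin{corollary}\label{reg}
For $C_*=Q$ and $C_*=\Cp$,
$$
|C_*(\Phi)-C_*(\Psi)|\leq\textstyle(\frac34+\frac\varepsilon2)\log d_A+g(\varepsilon)+\frac14.
$$
For $0<\varepsilon\leq\frac12$ the coefficient $\frac34+\frac\varepsilon2$ cannot be replaced by a number less than $\frac12+\varepsilon$.
\end{corollary}

\emph{Proof.} We have $C_*(\Psi)\geq\bar Q(\Psi)$, and $\bar Q(\Phi)\geq2C_*(\Phi)-\log d_A$ by (\ref{sq}). So the first inequality in (\ref{Qb}) gives
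$$
C_*(\Psi)\geq4C_*(\Phi)-(3+2\varepsilon)\log d_A-4g(\varepsilon)-1.
$$
Apply (\ref{elem}) with $m=4$. The second assertion follows from (\ref{gap}). $\square$\medskip

If $Q(\Phi)=\bar Q(\Phi)$, for example if $\Phi$ is degradable, then (\ref{Qb}) gives the better estimate $Q(\Phi)-Q(\Psi)\leq\Delta_1$ with no further assumption on $\Psi$. Thus the optimal coefficient for $Q$ can exceed $\frac12+\varepsilon$ only through superadditivity of the coherent information of order $\log d_A$. Whether it does remains open.

\begin{thebibliography}{99}

\bibitem{ASY} A. Ambainis, A. Smith, K. Yang, ``Extracting quantum entanglement (general entanglement purification protocols)'', Proc. 17th IEEE Conference on Computational Complexity (2002).

\bibitem{Aub} G. Aubrun, ``On almost randomizing channels with a short Kraus decomposition'', Commun. Math. Phys. 288, 1103 (2009).

\bibitem{BT} S. Beigi, M. Tomamichel, ``Lower bounds on error exponents via a new quantum decoder'', arXiv:2310.09014.

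\bibitem{BDSS} C.H. Bennett, I. Devetak, P.W. Shor, J.A. Smolin, ``Inequalities and separations among assisted capacities of quantum channels'', Phys. Rev. Lett. 96, 150502 (2006).

\bibitem{BCY} M. Berta, H.-C. Cheng, Y. Yao, ``Tight any-shot quantum decoupling'', arXiv:2602.17430.

\bibitem{BCCRR} M. Berta, M. Christandl, R. Colbeck, J.M. Renes, R. Renner, ``The uncertainty principle in the presence of quantum memory'', Nature Physics 6, 659 (2010).

\bibitem{B+} M. Berta, P. Costa Rico, G. Kossmann, L. Lami, J.A. Zeiss, ``Sharp continuity of quantum conditional entropy'', arXiv:2607.24687.

\bibitem{BLT} M. Berta, L. Lami, M. Tomamichel, ``Continuity of entropies via integral representations'', arXiv:2408.15226.

\bibitem{Bh} R. Bhatia, \emph{Positive Definite Matrices}, Princeton University Press, 2007.

\bibitem{CW} M. Christandl, A. Winter, ``Uncertainty, monogamy, and locking of quantum correlations'', IEEE Trans. Inf. Theory 51, 3159 (2005).

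\bibitem{DW} I. Devetak, A. Winter, ``Distillation of secret key and entanglement from quantum states'', Proc. R. Soc. A 461, 207 (2005).

\bibitem{HTW} M. Hayashi, H. Tyagi, S. Watanabe, ``Secret key agreement: general capacity and second-order asymptotics'', IEEE Trans. Inf. Theory 62, 3796 (2016).

\bibitem{HLSW} P. Hayden, D. Leung, P.W. Shor, A. Winter, ``Randomizing quantum states: constructions and applications'', Commun. Math. Phys. 250, 371 (2004).

\bibitem{HSW} P. Hayden, P.W. Shor, A. Winter, ``Random quantum codes from Gaussian ensembles and an uncertainty relation'', Open Syst. Inf. Dyn. 15, 71 (2008).

\bibitem{Hol} A.S. Holevo, ``On entanglement-assisted classical capacity'', J. Math. Phys. 43, 4326 (2002).

\bibitem{JRW} R. Jozsa, D. Robb, W.K. Wootters, ``Lower bound for accessible information in quantum mechanics'', Phys. Rev. A 49, 668 (1994).

\bibitem{KW} D. Kretschmann, R.F. Werner, ``Tema con variazioni: quantum channel capacity'', New J. Phys. 6, 26 (2004).

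\bibitem{LW} C. Lancien, A. Winter, ``Approximating quantum channels by completely positive maps with small Kraus rank'', arXiv:1711.00697.

\bibitem{LLSS} D. Leung, K. Li, G. Smith, J.A. Smolin, ``Maximal privacy without coherence'', Phys. Rev. Lett. 113, 030502 (2014).

\bibitem{LS} D. Leung, G. Smith, ``Continuity of quantum channel capacities'', Commun. Math. Phys. 292, 201 (2009).

\bibitem{Sh} M.E. Shirokov, ``Tight continuity bounds for the quantum conditional mutual information, for the Holevo quantity and for capacities of quantum channels'', arXiv:1512.09047.

\bibitem{TGW} M. Takeoka, S. Guha, M.M. Wilde, ``The squashed entanglement of a quantum channel'', IEEE Trans. Inf. Theory 60, 4987 (2014).

\bibitem{Wilde} M.M. Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge University Press, 2017.

\end{thebibliography}

\end{document}
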